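# Main Functor Form Without Stratification: Preserving the Moralized Distribution on Each Fixed Domain

Claude

*Autonomous unpublished manuscript*

**Abstract** A Parametrized Bayes net is in main functor form if at most one node per functor has parents. Schulte, Khosravi and Man showed that a stratified net without constants or repeated variables can be put in this form without changing its ground graph. We strengthen the conclusion from graphs to probabilities and drop all three assumptions. Every net has a main functor form, over the same functors and with linearly many nodes and edges, that reproduces its pseudo log-likelihood on all databases up to one additive constant. With parameters chosen for the domain, the same structure exactly reproduces the distribution obtained by moralization with log-probability weights. The construction adds ground edges. This is unavoidable: keeping the ground graph can force a total variation error that tends to 1, even for a stratified net. We also determine exactly which nets have a main functor form with an unchanged ground graph.

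## 1 Introduction: Normal Forms and Modelling Power

To express that smoking is correlated among friends, a Parametrized Bayes net needs two nodes, $Smokes(X)$ and $Smokes(Y)$, for one attribute. A learner can then attach the same predictors to both. Schulte, Khosravi and Man [1] avoid this duplication by allowing only one node per functor, the *main node*, to have parents. Their Theorem 1 justifies the restriction: every stratified net has a main functor form with the same ground graph on every database. Two questions remain.

(1) *Which nets have a normal form?* The proof in [1] excludes mutual recursion between functors, as when a person's stress predicts their smoking and their smoking predicts the stress of their friends. It also excludes constants and repeated variables.

(2) *Does the normal form represent the same probabilities?* Merging two families multiplies two conditional probability tables, and the product is not a conditional probability table. Dividing by its row sums changes the model. We show that this loss can be severe.

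Our main result is that every net has a normal form that recovers the probabilities exactly, on any given domain. The idea is to close each merged family under a cyclic permutation of two or three first-order variables. The model then depends on the table only through the products of its entries along the orbits of the permutation. This leaves enough freedom to make every row sum to 1.

*Paper Organization.* After related work and notation, Section 4 states the normal form theorems. Section 5 gives the main construction, and Section 6 shows that its qualifications are needed. All proofs are in Section 8.

*Contributions.*

1. A normal form for arbitrary nets that preserves the pseudo log-likelihood up to a constant or, with domain-dependent parameters, the moralized distribution (Theorem 3).
2. A necessary and sufficient condition for a normal form with the same ground graph (Theorem 1).
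3. An approximate normal form that adds only edges between co-parents, for positive parameters and nets without constants, repeated variables or ground nodes (Theorem 2).
4. Lower bounds on the edges, variables and changes of parameters that normal forms require (Propositions 1–3).

## 2 Related Work

*Main Functor Form.* Parametrized Bayes nets are due to Poole [2], and their pseudo-likelihood to Schulte [3]. The closest result to ours is Theorem 1 of [1], from which we take the step of renaming families so that their children coincide. Other work in this line treats structure search [4], conversion to dependency networks [5] and consistent scores [6]. We know of no later strengthening of the normal form theorem.

*Directed and Undirected Models.* Moralization turns a Bayes net into a Markov Logic Network (MLN) [7]. In the propositional case, Frey [8] merges factors with a common child by keeping their normalization functions explicit. Koponen [9] gives a distribution-preserving normal form for quantifier-free MLNs, whose weights need not be normalized. Buchman and Poole [10] show that probabilistic logic programs with real parameters cannot represent all relational distributions, even on a fixed population. For moralized Bayes nets, Corollary 1 below shows that local normalization costs nothing relative to quantifier-free, equality-free MLNs on a fixed domain.

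*Proof Techniques.* Treating variables as new individuals is the canonical database argument of Chandra and Merlin [11]. Expanding a potential around a reference value follows Besag [12]. Lemma 1 is similar in spirit to the classical conversion of a positive matrix into a stochastic one by factors that cancel along cycles [13], although its construction is different.

## 3 Background and Notation

### 3.1 Bayes Nets for Relational Data

A **schema** lists finitely many populations, typed functors and constants. Each functor has a finite range with at least two values. Nets are always compared over the same schema, so a transformation may not introduce new functors. A **domain** $\Delta$ assigns to each population a finite nonempty set containing its constants, which name distinct individuals. A **node** is a functor applied to variables and constants. It is **ground** if it has no variables. A **database** $\mathcal D$ over $\Delta$ gives a value to every functor at every tuple of individuals of the right types.

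A **Bayes net** $B$ is a finite directed acyclic graph on nodes. The **family** $F_u$ consists of $u$ and its parents, and a **source** is a node without parents. **Parameters** $\theta$ give a conditional probability table $\theta_u$ for each family. The **size** $s(B)=\sum_u|F_u|$ is the number of nodes plus the number of edges. The **width** is the largest number of variables from one population in one family. A net is **plain** if no node contains a constant or a repeated variable.

A **grounding** maps variables to individuals, not necessarily distinct. The **ground graph** consists of all groundings of the nodes and edges of $B$. Two nets **have the same ground graph** if these graphs agree on every domain. Two nodes, or two edges, are **variants** if they differ by a one-to-one renaming of variables.

**Definition 1** ([1]) A net is in **main functor form** if each of its functors $f$ has a main node $v_f$ such that all other nodes with functor $f$ are sources.

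We call a net **stratified** if its functors can be given levels that increase strictly along every edge between different functors. This is the property used in the proof in [1]. The definition printed there has a weak inequality, which constant levels would always satisfy.

### 3.2 Pseudo-Likelihood

Let $W$ be a finite set of nodes, and let $\psi$ be a function of the assignments of values to $W$. A grounding $\gamma$ of the variables of $W$ picks out an assignment $\omega_\gamma$, where $\omega_\gamma(u)$ is the value of $u\gamma$ in $\mathcal D$. Write $N(W)$ for the number of groundings, and put

$$\langle\psi\rangle_{\mathcal D}=\frac1{N(W)}\sum_\gamma\psi(\omega_\gamma).$$

This average is unchanged if we rename the variables one-to-one, or regard $\psi$ as a function on a larger set of nodes. We use both facts throughout. With $\ln0=-\infty$, the **pseudo log-likelihood** [3] is

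$$L(B,\theta;\mathcal D)=\sum_u\langle\ln\theta_u\rangle_{\mathcal D}.$$

### 3.3 Moralization

The standard conversion to an MLN creates one clause for each state of each family, with the log conditional probability as its weight ([7]; [1, Sec. 3.3]). The total weight of a database is then

$$H(B,\theta;\mathcal D)=\sum_uN(F_u)\,\langle\ln\theta_u\rangle_{\mathcal D}.$$

The **moralized distribution** on the databases over $\Delta$ is proportional to $e^H$. It is defined whenever some database has finite weight, and we speak of it only in that case.

## 4 Normal Forms Without Stratification

### 4.1 Preserving the Ground Graph

An edge $e'$ **subsumes** an edge $e$ if one substitution, applied to both endpoints, turns $e'$ into $e$. An edge of $B$ is **maximal** if every edge of $B$ that subsumes it is a variant of it.

**Theorem 1** *A Bayes net $B$ has a main functor form with the same ground graph if and only if, for each functor $f$, the children of all maximal edges into $f$-nodes are variants of one another. In particular, every plain net has such a form, whether or not it is stratified.*

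*Example.* The net with edges $g(X)\to R(X,X)$ and $h(X)\to R(X,Y)$ is stratified, but it fails the condition.

Mutual recursion is handled by giving different functors different variables. Many variables may be needed.

**Proposition 1** *For each $m\ge2$ there is a plain net with $m$ unary functors and two variables such that every main functor form with the same ground graph has at least $m$ variables. It is NP-hard to decide whether a plain two-variable net has such a form with at most two variables.*

### 4.2 Preserving Probabilities

Equal ground graphs do not guarantee even approximately equal distributions.

**Proposition 2** *There are a plain stratified net $B$ on one population, positive parameters $\theta$ and a constant $c>0$ with the following property. Let $B'$ be any net in main functor form with the same ground graph, with any parameters. On $n$ individuals, the two moralized distributions have total variation distance at least $1-2e^{-cn}$.*

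Ground edges must therefore be added. For an approximation it is enough to join co-parents. Fix a topological order of $B$, and let $B^+$ be obtained by joining every two nonadjacent parents of a common child, from the earlier to the later.

**Theorem 2** *Let $B$ be a plain net without ground nodes. There is a net $B'$ in main functor form, of no greater width and with the same ground graph as $B^+$, such that for all positive $\theta$ and all $\varepsilon>0$:*

1. *There are $\theta'$ and $C$ with $|L(B',\theta';\mathcal D)-L(B,\theta;\mathcal D)+C|\le\varepsilon$ for all databases $\mathcal D$.*
2. *For each domain there is $\theta'$ for which the moralized distributions are within total variation distance $\varepsilon$.*

If co-parents in $B$ are already adjacent, then $B^+=B$ and the ground graph is unchanged. Our main theorem gives exact equivalence, with no assumption on the net or its parameters.

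**Theorem 3** *Let $B$ be any Bayes net, of width $k$. There is a net $B^*$ in main functor form with the following properties.*

1. *$B^*$ has at most $3s(B)$ nodes, at most $3s(B)$ edges, and width at most $\max(k,3)$.*
2. *There is a constant $C$, depending only on $B$, such that for every $\theta$ there is $\theta^*$ with*
$$L(B^*,\theta^*;\mathcal D)=L(B,\theta;\mathcal D)-C$$
*for all databases $\mathcal D$ over all domains. If $B$ has no constants, the terms of the main nodes alone sum to $L(B,\theta;\mathcal D)$.*
3. *For every $\theta$ and every domain $\Delta$ there is $\theta^*_\Delta$ such that $(B^*,\theta^*_\Delta)$ and $(B,\theta)$ have the same moralized distribution over $\Delta$.*
4. *If $B$ is plain, its ground graph is a subgraph of that of $B^*$ on every domain.*

*If every functor has at least three values, each 3 in part 1 can be replaced by 2.*

The same method gives a converse to moralization.

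**Corollary 1** *Suppose some functor has at least one argument. Let $M$ be an MLN with real weights whose formulas are quantifier-free and equality-free, each with at most $k$ variables per population. There is a Bayes net with only one non-source node, and at most $\max(k,3)$ variables per population in total, that on each domain has parameters whose moralized distribution is that of $M$.*

### 4.3 Discussion

Theorem 3 bounds the graph. An explicit table is still exponential in the size of its family. Since $C$ depends on $B$, the theorem does not say that maximizing the pseudo-likelihood over different structures selects equivalent models. Proposition 2 concerns log-probability weights, and makes no claim about MLN weights that are refitted freely, as in the experiments of [1].

## 5 The Normal Form Algorithm

Let $v\in W$. A **row** is a set of all assignments to $W$ that share given values outside $v$. A nonnegative table on $W$ is **substochastic** if each row sums to at most 1. It is a conditional probability table for $v$ if each row sums to exactly 1.

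**Lemma 1** *Let $v\in W$ have $d$ values. Put $p=3$ if $d=2$, and $p=2$ otherwise. Let $\pi$ cyclically permute $p$ variables of one population, at least one of which occurs in $v$, and suppose $W\pi=W$. For every substochastic table $\kappa$ there is a conditional probability table $\vartheta$ for $v$ given $W\setminus\{v\}$ such that*

$$\langle\ln\vartheta\rangle_{\mathcal D}=\langle\ln\kappa\rangle_{\mathcal D}\quad\text{for every database }\mathcal D.$$

Algorithm 1 applies the lemma once for each functor that has several nodes.

**Algorithm 1: Construction of $B^*$**

*Input:* A net $B$ of width $k$ and parameters $\theta$. For part 3 of Theorem 3, also a domain.

1. If a functor has several nodes and all are ground, take one of them and replace one argument by a variable. Add the result to $B$ as an isolated node with a uniform table.
2. Give each functor $f$ of $B$ its own pool of $\max(k,3)$ variables per population. Different pools are disjoint.
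3. If $f$ has a single node $u$, rename the variables of $F_u$ one-to-one into the pool of $f$. Call the resulting set $W_f$ and the image of $u$ $v_f$. Give $v_f$ the table $\theta_u$.
4. Otherwise, list the nodes of $f$ as $u_1,\dots,u_t$ with $u_1$ not ground. Let $d$ be the size of the range of $f$.
   - (a) Choose one-to-one renamings $\rho_j$ of the variables of $F_{u_j}$ into the pool of $f$. Put $v_f=u_1\rho_1$, and arrange that $u_j\rho_j=v_f$ whenever $u_j$ is a variant of $u_1$. Write $\theta_j$ for the renamed table of $u_j$.
   - (b) Choose $\pi$ within the pool as in Lemma 1, for $v=v_f$. Put $W_f=\bigcup_{j}\bigcup_{i=0}^{p-1}F_{u_j}\rho_j\pi^i$.
   - (c) Define a table on $W_f$ by
   $$\kappa_f=\prod_j\theta_j\quad\text{(for part 2)},\qquad \kappa_f=\frac1d\prod_j\theta_j^{\,N(F_{u_j})/N(W_f)}\quad\text{(for part 3)}.$$
   - (d) Give $v_f$ the table that Lemma 1 produces from $\kappa_f$.
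5. Return the graph on $\bigcup_fW_f$ in which $v_f$ has parents $W_f\setminus\{v_f\}$. All other nodes are sources with uniform tables.

### 5.1 Example of the Algorithm

Suppose $B$ has edges $age(X)\to Smokes(X)$ and $stress(Y)\to Smokes(Y)$, with $Smokes$ Boolean. Step 4(a) moves both families to one variable $X_1$. Step 4(b) adds their copies on $X_2$ and $X_3$, so the main node $Smokes(X_1)$ has eight parents. The product table ignores the copies, but Lemma 1 uses them to complete its rows.

To see how a row is completed, take $W=\{f(X),f(Y)\}$ with values modulo 3, and let $\kappa=2/7$ everywhere. Its rows sum to $6/7$. Define

| $f(X)-f(Y)$ | $0$ | $1$ | $-1$ |
|---|---|---|---|
| $\vartheta(f(X)\mid f(Y))$ | $2/7$ | $4/7$ | $1/7$ |

The rows now sum to 1. If two individuals have different values, their two groundings contribute $(4/7)(1/7)=(2/7)^2$, just as under $\kappa$.

## 6 Limits of the Normal Form

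Proposition 2 shows that the additional ground edges in Theorem 3 cannot be avoided. The same holds for the third variable, the additive constant and the dependence on the domain.

**Proposition 3** *For each statement below there is a stratified net with positive parameters, over a schema with one population, one functor and no constants, for which it holds.*

- (a) *The net has width 2, and no main functor net of width at most 2 has the same moralized distribution on any domain with at least two individuals.*
- (b) *No main functor net has exactly the same pseudo log-likelihood on all databases.*
- (c) *No main functor net with fixed parameters has the same moralized distribution on all domains.*

The net for (a) uses repeated variables. Those for (b) and (c) are plain.

## 7 Conclusion and Future Work

On each fixed domain, main functor nets represent every moralized distribution that unrestricted nets represent. Stratification is not needed, and the graph grows only linearly. The ground graph, however, cannot always be kept.

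We have not determined the best constant in the bounds on nodes and edges. It would also be useful to characterize the nets that have an exact normal form with parameters independent of the domain, and to test whether the added edges help structure learning in practice.

## 8 Proofs

**Proof of Theorem 1.** We use the standard fact that two edges that subsume each other are variants.

($\Rightarrow$) Let $B'$ be a main functor form with the same ground graph. Given an edge $e$ of either net, ground its variables by distinct individuals that are not constants of the schema. The resulting ground edge is a grounding of some edge $e'$ of the other net. Turning the individuals back into variables shows that $e'$ subsumes $e$.

Now let $e$ be a maximal edge of $B$ into an $f$-node. It is subsumed by an edge $e'$ of $B'$, which is subsumed by an edge $e''$ of $B$. By maximality $e''$ is a variant of $e$, and hence so is $e'$. The child of $e$ is therefore a variant of the main node for $f$.

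($\Leftarrow$) Give the functors disjoint pools of new variables. For each $f$ that receives an edge, let $v_f$ be a variant of the children of its maximal edges, written in the pool of $f$. Rename each maximal edge into an $f$-node one-to-one into this pool, so that its child becomes $v_f$. Let $B'$ consist of these edges, their endpoints, and all nodes of $B$. Every edge of $B$ is subsumed by a maximal one, and every new node is a variant of an old one. So the ground graph is unchanged. Only the nodes $v_f$ have parents.

It remains to check acyclicity. One-to-one renaming creates no loops. A longer cycle would consist of main nodes. If $v_g\to v_f$ with $g\ne f$, the variables of $v_g$ lie in two disjoint pools, so $v_g$ is ground. Thus all nodes of the cycle are ground. Renaming leaves edges between ground nodes unchanged, so the cycle lies in $B$, a contradiction.

In a plain net, any two nodes with the same functor are variants, so the condition holds. ∎

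**Proof of Proposition 1.** The dichromatic number of a loopless digraph $G$ is the least number of colours in a vertex colouring without a monochromatic directed cycle [14]. Let $G$ have vertices $1,\dots,m$. Use one population, no constants, and unary functors $f_1,\dots,f_m$. Define $B_G$ on the nodes $f_i(X),f_i(Y)$. For each arc $(i,j)$, include $f_i(X)\to f_j(X)$ if $i<j$, and $f_i(Y)\to f_j(Y)$ if $i>j$. This graph is acyclic, and its ground graph has one copy of $G$ per individual.

Consider a main functor form with the same ground graph, and colour $j$ by the variable $Z_j$ of its main node. No ground edge joins different individuals, so each arc $(i,j)$ must be represented by the edge $f_i(Z_j)\to f_j(Z_j)$. A monochromatic cycle in $G$ would give a cycle in the net.

Conversely, given a colouring $j\mapsto Z_j$ without monochromatic cycles, take the main nodes $f_j(Z_j)$ and these same edges. A cycle in this graph would consist of main nodes with a common variable, which is impossible.

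So the least number of variables is the dichromatic number of $G$. It equals $m$ for the complete digraph. Deciding whether it is at most 2 is NP-complete [15]. ∎

**Proof of Proposition 2.** Use no constants and four unary functors $g_1,g_2,h,f$ with values $\pm1$. Let $B$ have edges

$$g_1(X)\to f(X)\leftarrow g_2(X),\qquad h(Y)\to f(Y).$$

The sources are uniform, and the other two tables are $\frac12+\frac14fg_1g_2$ and $\frac12+\frac14fh$. Under the moralized distribution, individuals are independent with common law

$$P(g_1,g_2,h,f)=\tfrac1{16}\left(1+\tfrac12fg_1g_2+\tfrac12fh+\tfrac14g_1g_2h\right).$$

Given either value of $f$, the mean of $g_1$ is 0 and the mean of $g_1g_2h$ is $1/4$. Hence no reweighting of $P$ by a nonzero function $\lambda(f)\ge0$ makes $g_1,g_2,h$ mutually independent.

In a main functor form with the same ground graph, the edges lead from $g_1(Z),g_2(Z),h(Z)$ to one node $f(Z)$. All other nodes are isolated. Individuals are again independent, with a common law of the form

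$$Q\propto a_1(g_1)\,a_2(g_2)\,a_3(h)\,b(f)\,\theta'(f\mid g_1,g_2,h).$$

Suppose laws $Q_i$ of this form converge to $P$. They are eventually positive. Reweighting $Q_i$ by $\lambda_i\propto1/b_i$, scaled so that $\lambda_i(1)+\lambda_i(-1)=1$, makes $g_1,g_2,h$ mutually independent. A subsequential limit of the $\lambda_i$ then does the same for $P$, a contradiction.

So there is $\eta>0$ such that every $Q$ has an event $A$ with $P(A)-Q(A)\ge\eta$. Test whether the fraction of individuals in $A$ exceeds $(P(A)+Q(A))/2$. By Hoeffding's inequality, the test errs with probability at most $e^{-n\eta^2/2}$ under each law. Take $c=\eta^2/2$. ∎

**Proof of Theorem 2.** Designate one value of each functor as 0. List each family $F_u$ in topological order as $u_1,\dots,u_t$, and order the arguments of $\theta_u$ accordingly. For $1\le i\le t$ put

$$\varphi_{u,i}(y_1,\dots,y_i)=\ln\theta_u(y_1,\dots,y_i,0,\dots,0)-\ln\theta_u(y_1,\dots,y_{i-1},0,\dots,0).$$

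Then $\sum_i\varphi_{u,i}$ differs from $\ln\theta_u$ by a constant, and $\varphi_{u,i}$ vanishes when $y_i=0$.

*Structure.* Let $k$ be the width. Give the functors disjoint pools of $k$ variables per population. For each $f$, let $v_f$ be a variant of its nodes in its pool. Whenever $u_i$ has functor $f$, rename $\{u_1,\dots,u_i\}$ one-to-one into this pool so that $u_i$ becomes $v_f$. Let $W_f$ be the union of the resulting sets, and give $v_f$ the parents $W_f\setminus\{v_f\}$. Also add an isolated variant $z_f$ of $v_f$, on new variables.

There are no ground nodes and the pools are disjoint, so no parent is a main node. The resulting graph $B'$ is therefore acyclic and in main functor form. Its width is at most $k$. Up to variants, its nodes and edges are those of $B^+$.

*Parameters.* Let $\varphi_f$ be the sum of the renamed functions $\varphi_{u,i}$ for which $u_i$ has functor $f$. It vanishes when $v_f=0$. For small $\delta>0$, set

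$$\theta'_{v_f}(\omega)=\delta e^{\varphi_f(\omega)}\quad\text{if }\omega(v_f)\ne0,$$

and give the rest of each row to the value 0. With brackets denoting indicators,

$$\ln\theta'_{v_f}(\omega)=\varphi_f(\omega)+[\omega(v_f)\ne0]\ln\delta+O(\delta)$$

uniformly in $\omega$. Give $z_f$ probabilities proportional to $\delta^{-[y\ne0]}$, and make the remaining nodes uniform. Since $z_f$ and $v_f$ are variants, their indicator terms cancel after averaging. The two pseudo log-likelihoods thus differ by a constant plus $O(\delta)$, uniformly in $\mathcal D$. This proves part 1.

For part 2, fix the domain. Multiply each summand $\varphi_{u,i}$ of $\varphi_f$ by $N(F_u)/N(W_f)$, and multiply the exponent for $z_f$ by $N(W_f)/N(\{z_f\})$. The same calculation shows that the weights $H$ differ by a constant plus $O(\delta)$. So the distributions converge as $\delta\to0$. ∎

**Proof of Lemma 1.** Let $\pi$ act on assignments by $(\pi\omega)(u)=\omega(u\pi)$. We first construct a conditional probability table $\vartheta$ with

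$$\prod_{\omega\in O}\vartheta(\omega)=\prod_{\omega\in O}\kappa(\omega)\quad\text{for every orbit }O.\tag{1}$$

*Slack entries.* Identify the range of $v$ with the integers modulo $d$. Call $\omega$ *slack* if $\omega(v)=\omega(v\pi)+1$. Since $v\pi\ne v$, each row contains exactly one slack assignment.

No orbit consists entirely of slack assignments. Otherwise $\omega(v\pi^i)=\omega(v\pi^{i+1})+1$ for $i=0,\dots,p-1$. Summing these equations gives $p\equiv0\pmod d$, contrary to the choice of $p$. Choose a non-slack representative $\omega_O$ in each orbit $O$.

*Completing the rows.* For $x$ in the box $K=\prod_O[0,\kappa(\omega_O)]$, define a table $\vartheta_x$ as follows.

- Each representative $\omega_O$ receives $x_O$.
- Every other non-slack assignment $\omega$ receives $\kappa(\omega)$.
- Each slack assignment receives 1 minus the sum of the other entries in its row.

On non-slack assignments $\vartheta_x\le\kappa$. Because $\kappa$ is substochastic, it follows that $\vartheta_x\ge\kappa\ge0$ on slack assignments. Thus $\vartheta_x$ is a conditional probability table. Moreover, at every $\omega$ that is not a representative, $\vartheta_x(\omega)$ is at least $\kappa(\omega)$, and is continuous and nonincreasing in $x$.

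*Restoring the products.* Put $T(x)_O=0$ if $\kappa$ vanishes somewhere on $O$. Otherwise put

$$T(x)_O=\kappa(\omega_O)\prod_{\omega\in O\setminus\{\omega_O\}}\frac{\kappa(\omega)}{\vartheta_x(\omega)}.$$

Here the denominators are positive and each fraction is at most 1. So $T$ is a continuous, order-preserving map of $K$ into itself. The sequence $0,T(0),T^2(0),\dots$ is nondecreasing and bounded, and hence converges to a fixed point $x$. For $\vartheta=\vartheta_x$, the equation $x_O=T(x)_O$ gives (1). This includes the orbits on which $\kappa$ has a zero, where both products vanish.

*Averaging.* By (1), every assignment $\omega$ satisfies

$$\sum_{i=0}^{p-1}\ln\vartheta(\pi^i\omega)=\sum_{i=0}^{p-1}\ln\kappa(\pi^i\omega).\tag{2}$$

The map $\gamma\mapsto\gamma\circ\pi$ permutes the groundings of $W$, and $\omega_{\gamma\circ\pi}=\pi\omega_\gamma$. Averaging (2) over $\omega=\omega_\gamma$ gives $p\langle\ln\vartheta\rangle_{\mathcal D}=p\langle\ln\kappa\rangle_{\mathcal D}$. All terms lie in $[-\infty,0]$, so the sums are well defined. ∎

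**Proof of Theorem 3.** Let $B^*$ be the graph returned by Algorithm 1. It depends on neither the parameters nor the domain.

*Acyclicity.* Only the nodes $v_f$ have parents, and there are no loops. If $v_g\in W_f$ with $g\ne f$, then $v_g$ is ground, because the pools are disjoint. A cycle would therefore consist of ground main nodes. These arise only in Step 3, where an edge between ground nodes is an edge of $B$. So $B^*$ is acyclic and in main functor form.

*Part 1.* The pool sizes bound the width. Let $s_f$ be the total size of the families of $f$-nodes in the input net. In Step 3 we have $|W_f|=s_f$. In Step 4 we have $|W_f|\le ps_f$ if Step 1 added no $f$-node. If it added one, then at least two of the original children are ground and so fixed by $\pi$. Hence

$$|W_f|\le p(s_f-2)+2+p\le ps_f.$$

Thus $\sum_f|W_f|\le3s(B)$, which bounds both nodes and edges. If every range has at least three values, then $p=2$ throughout and pools of size $\max(k,2)$ suffice.

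*Part 2.* Step 1 changes $L$ by a constant that depends only on $B$, and does nothing if $B$ has no constants. The table $\kappa_f=\prod_j\theta_j$ is substochastic, because $\theta_1$ is a conditional probability table for $v_f$ and the other factors are at most 1. By Lemma 1,

$$\langle\ln\theta^*_{v_f}\rangle_{\mathcal D}=\sum_j\langle\ln\theta_{u_j}\rangle_{\mathcal D}.$$

The same identity, with one summand, holds in Step 3. Summing over $f$ shows that the main nodes contribute exactly the pseudo log-likelihood of the net obtained in Step 1. Every other node contributes minus the logarithm of the size of its range.

*Part 3.* Now all entries of $\kappa_f$ are at most $1/d$, so it is again substochastic. Lemma 1 gives

$$N(W_f)\langle\ln\theta^*_{v_f}\rangle_{\mathcal D}=\sum_jN(F_{u_j})\langle\ln\theta_{u_j}\rangle_{\mathcal D}-N(W_f)\ln d.$$

Step 3 preserves the contribution of its family to $H$. Uniform sources, including those added in Step 1, contribute amounts that depend only on the domain. So the two weights $H$ differ by a finite constant on the databases over $\Delta$, and the distributions agree.

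*Part 4.* In a plain net, every family is renamed so that its child becomes the main node. Hence every node and every edge of $B$ has a variant in $B^*$. ∎

**Proof of Corollary 1.** Take one pool of $\max(k,3)$ variables per population, and rename each formula $\phi_j$ one-to-one into it. Let $w_j$ be its weight and $N_j$ its number of groundings. Choose a non-ground node $v$ over the pool, with $d$ values, and choose $\pi$ within the pool as in Lemma 1. Let $W$ be the closure under $\pi$ of $v$ and the nodes in the formulas. Give $v$ the parents $W\setminus\{v\}$, all uniform sources. Put

$$\psi=\sum_j\frac{w_jN_j}{N(W)}\,[\phi_j],\qquad\kappa=\frac1d\,e^{\psi-\max\psi}.$$

The table $\kappa$ is substochastic. With the table from Lemma 1, the weight $H$ equals $N(W)\langle\psi\rangle_{\mathcal D}$ up to a constant. This is the total weight that $M$ gives to $\mathcal D$. ∎

**Proof of Proposition 3.** In each part a competing net must have positive parameters. Indeed, the given net assigns finite weight to all databases, and each table entry of the competitor is used by some database under comparison.

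*(a)* Let $R$ have two arguments and values $0,1$. Let $B$ have edges $R(X,X)\to R(Y,Y)$ and $R(X,Y)\to R(Y,X)$. Its sources are uniform, and each child differs from its parent with probability $3/4$. Write $l,l',r,r'$ for the values of $R(X,X),R(Y,Y),R(X,Y),R(Y,X)$.

Suppose a main functor net $B'$ of width at most 2 has the same distribution on $n\ge2$ individuals. If it has no edge, add a two-node family on two new variables with uniform tables. Its only non-source family now has exactly two variables. We may call them $X,Y$, and take its child to be $R(X,X)$ or $R(X,Y)$. Regard its table as a function $\vartheta(l,l',r,r')$. The sources contribute $\sum_xa(R(x,x))+\sum_{x,y}b(R(x,y))$ to $H$, for some functions $a,b$.

Up to a constant, the difference of the two weights is a sum of terms that each depend on one value $R(x,x)$, together with one term

$$\Psi=\ln\big(\vartheta(l,l',r,r')\,\vartheta(l',l,r',r)\big)+b(r)+b(r')-\big([l\ne l']+[r\ne r']\big)\ln9$$

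for each unordered pair of distinct individuals. This difference is constant. Varying $R(1,2)$ and $R(2,1)$ shows that $\Psi$ does not depend on $r,r'$. Varying $R(1,1)$ and $R(2,2)$, with everything else fixed, then shows that $\Psi=e(l)+e(l')$ for some function $e$. So there are positive numbers $\alpha_l,\beta_r$ with

$$\vartheta(l,l',r,r')\,\vartheta(l',l,r',r)=\alpha_l\alpha_{l'}\beta_r\beta_{r'}\,9^{[l\ne l']+[r\ne r']}.\tag{3}$$

The form of (3) is symmetric in the pairs $(l,l')$ and $(r,r')$, so it suffices to treat the case where $r$ is the value of the child. For fixed $l=l'$, the left side is $A(r\mid r')A(r'\mid r)$ for a $2\times2$ conditional probability table $A$. Its maximum is at least $1/4$: either a diagonal entry of $A$ is at least $1/2$, or both off-diagonal entries are.

Put $\mu=\max_{r,r'}\beta_r\beta_{r'}9^{[r\ne r']}$. Then $\alpha_0^2\mu\ge1/4$ and $\alpha_1^2\mu\ge1/4$, so $\alpha_0\alpha_1\mu\ge1/4$. For $l\ne l'$, the right side of (3) therefore reaches at least $9/4$. The left side is at most 1, a contradiction.

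*(b)* Let $S$ be unary with values $\pm1$. Let $B$ be a complete acyclic graph on $S(X_1),S(X_2),S(X_3)$. Choose its joint law $P$ to give $2/9$ to $(1,1,1)$ and $1/9$ to every other assignment. If a fraction $q$ of the individuals has value 1, then $L=q^3\ln2-\ln9$.

A competitor with $t$ nodes and joint law $Q$ has pseudo log-likelihood

$$L'=\sum_yq^{|y|}(1-q)^{t-|y|}\ln Q(y),$$

where $|y|$ counts the entries equal to 1. Equality on all databases makes $L$ and $L'$ equal as polynomials, so $t\ge3$. At $q=1/2$, Jensen's inequality gives $L'\le-t\ln2$, whereas $L>-\ln16$. Hence $t=3$.

The polynomials $q^j(1-q)^{3-j}$ are linearly independent. So $P$ and $Q$ have the same product over each class $\{y:|y|=j\}$. Since $P$ is constant on each class, the arithmetic–geometric mean inequality shows that $Q$ gives the class at least as much mass as $P$, with equality only if they agree on it. Both have total mass 1, so $Q=P$.

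In main functor form, two of the three nodes are sources and hence independent under $Q$. Under $P$, every pair has the law $(3,2,2,2)/9$, which is not a product law.

*(c)* With the same functor $S$, let $B$ have edges

$$S(X_1)\to S(X_2),\qquad S(Y_1)\to S(Y_3)\leftarrow S(Y_2).$$

Its sources are uniform, and each child equals the product of its parents with probability $3/4$. On $n$ individuals, put $\sigma=\sum_xS(x)$. Then

$$H=\tfrac12(\ln3)(\sigma^2+\sigma^3)+\text{a polynomial in }n.$$

A family with $t$ nodes and fixed parameters contributes a homogeneous polynomial of degree $t$ in $(\sigma,n)$. The weight $H'$ of a main functor net therefore has monomials of degree 1 and of at most one other degree.

If the distributions agree on every domain, then for each $n$ the polynomial $H-H'$ is constant on the $n+1$ possible values of $\sigma$. For all large $n$ it is thus a constant polynomial in $\sigma$. So $H-H'$ contains no monomial involving $\sigma$. It follows that $H'$ contains both $\sigma^2$ and $\sigma^3$, a contradiction. ∎
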